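\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\spec}{\mathscr S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Exact semidefinite programming in fixed dimension\\ with an almost cubic number of arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefinite program minimizes a linear function of $x\in\RR^n$ subject to $A_0+x_1A_1+\cdots+x_nA_n\succeq0$, where the $A_i$ are rational symmetric matrices of size $m$. For fixed $n$, known exact algorithms use a number of arithmetic operations that is polynomial in $m$, with an exponent that grows with $n$. This includes the homotopy algorithm of Henrion, Naldi and Safey El Din, which allows a degenerate feasible set but needs a generic objective.

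We give a deterministic algorithm that assumes nothing about the feasible set or the objective. For every fixed $n$ it uses $m^{3+o(1)}\tau^{o(1)}$ arithmetic operations and comparisons over $\QQ$, where $\tau$ is the bit size of the entries. It decides feasibility, boundedness and attainment, and isolates the optimal value and a minimizer. Its cost is thus far below the algebraic degree of the solution, which can be of order $m^n$.
\end{abstract}

\noindent\emph{Keywords:} semidefinite programming, exact computation, parametric search, arithmetic complexity.

\section{Introduction}

Consider a pencil $A(x)=A_0+x_1A_1+\cdots+x_nA_n$ of rational symmetric $m\times m$ matrices and a rational linear form $\ell$, with entries of bit size at most $\tau$. We study the semidefinite program (SDP)
\begin{equation}\label{sdp}
v^*=\inf\ \ell(x)\quad\text{s.t.}\quad x\in\spec(A):=\{x\in\RR^n: A(x)\succeq0\}.
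\end{equation}
It may be infeasible, it may be unbounded, or it may have a finite value, attained or not. We call this its \emph{status}. When the value is attained, $x^*$ denotes the minimizer of least Euclidean norm.

For diagonal pencils, \eqref{sdp} is a linear program, and Megiddo \cite{Meg84} solves it in $O(m)$ operations for every fixed $n$. We show that for arbitrary pencils, too, the exponent of $m$ can be made independent of $n$.

\subsection{State of the art}

Porkolab and Khachiyan \cite{PK} decide whether $\spec(A)$ is empty with $O(nm^4)+m^{O(\min(n,m^2))}$ arithmetic operations. Their method rests on general decision procedures over the reals, for which see \cite{BPR}. Henrion, Naldi and Safey El Din gave a dedicated algorithm for generic pencils \cite{HNS16}. In \cite{HNS}, which is our starting point, they treat all pencils through a deformation $A+\eps B$, provided that $\ell$ is generic. Their operation count is quadratic in a B\'ezout-type bound $\theta\le\binom{m^2+n}{n}^3$, and they conclude that it is polynomial when $n$ or $m$ is fixed.

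More recently, Kolmogorov, Naldi and Zapata \cite{KNZ} certify degenerate instances starting from an approximate solution. Meiburg \cite{Mei} places exact feasibility in the counting hierarchy. Tang and Lim \cite{TL} decide it in expected polynomial time after a random perturbation of the data, falling back on an algebraic test whose cost has a factor $(2m)^{O(n)}$.

To our knowledge, the exponent of $m$ grows with $n$ in every published worst-case running time. The reason is the algebraic degree of SDP \cite{NRS}, which is of order $m^n$ for fixed $n$. Symbolic methods write down polynomials of that degree. Numerical methods give exact answers when run to $\tau m^{O(n)}$ bits of accuracy, but their worst-case iteration bounds are linear in the number of bits. Parametric search \cite{Meg83} has been extended to non-linear convex problems by Toledo \cite{Tol}. It treats the compared polynomials exactly, so for minors of $A(x)$ it meets the same degrees.

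\subsection{Outline of the main contributions}

We use the cost measure of \cite{HNS}, counting comparisons as well as arithmetic operations over $\QQ$. The results are the following.
\begin{itemize}
\item A deterministic algorithm finds the status of \eqref{sdp} for every $A$ and every $\ell$, and computes $v^*$ and $x^*$ to any accuracy $2^{-L}$ (Theorem \ref{thm:correct}).
\item For every fixed $n$ it uses
\[
m^3\cdot 2^{O\left(\sqrt{\lambda\log\lambda}\right)}=m^{3+o(1)}(\tau L)^{o(1)}
\]
operations, where $\lambda=\log(m\tau L)$ (Theorem \ref{thm:cost}). Hence exact SDP is fixed-parameter tractable in $n$ in this model.
\item With $m^{3+o(1)}\tau^{o(1)}$ operations one isolates $v^*$ and $x^*$ as algebraic numbers and finds the exact rank of $A(x^*)$ (Corollary \ref{cor:exact}).
\end{itemize}

The comparison with \cite{HNS} needs three qualifications. First, our output is an isolating box and not a rational parametrization; the latter can have $\Omega(m^n)$ coefficients (Example \ref{ex:degree}). Second, our count depends on $\tau$, although only subpolynomially. Third, we do not bound the length of the intermediate rationals, so we claim no new bound in the Turing model. The constants grow very fast with $n$, and the algorithm is not meant for practice.

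The main tool is an approximate form of parametric search (Proposition \ref{prop:search}). It turns a procedure that reliably adds $b$ correct bits to an approximation into one that finds $Nb$ bits with polylogarithmically many calls. We apply it to hyperplanes along which the spectrahedra $\spec(A+sI)$ flatten as $s\to0$. After a rescaling, gaining $b$ bits reduces to SDPs of precision $O(b)$, which we solve recursively.

Several ingredients have known origins. The deformation is the one in \cite{HNS}. Running a parallel algorithm on an unknown input is Megiddo's idea \cite{Meg83}. Recursion on leading bits is familiar from fast Euclidean algorithms \cite{Sch}. The greedy choice of vectors in Lemma \ref{lem:whiten} is a polynomial version of a construction of Knill, Laflamme and Viola \cite{KLV}. The matrix $\cD$ in Lemma \ref{lem:gauge} is known as a spectral localizer \cite{Lor}.

\subsection{General notation}

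The number $n\ge1$ is fixed, and all constants may depend on it. An \emph{operation} is an addition, subtraction, multiplication, division or comparison of rationals. There is no floor function; indices and exponents are handled bit by bit. Logarithms are to base $2$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

We write $\BB=[-1,1]^n$ and $\pi_k(x)=(x_1,\dots,x_k)$, and we put
\[
\spec_s=\spec_s(A)=\{x\in\BB: A(x)+sI\succeq0\}.
\]
The space $\RR^0$ counts as a ball of every radius. A \emph{scale} is a number $2^{-i}$ with $i\ge0$ an integer.

\section{Preliminaries}

\subsection{Approximate solutions and separation bounds}

Most of the paper concerns the following problem.
\begin{quote}
$\op{Approx}(m,L)$. Given a rational pencil in $n$ variables, of size at most $m$ and with entries of absolute value at most $2^L$, return \emph{fail} or a rational point of $\spec_{2^{-L}}$. If $\spec_0\ne\emptyset$, the answer must be a point whose first coordinate is at most $\min_{\spec_0}x_1+2^{-L}$.
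\end{quote}

\begin{lemma}\label{lem:base}
$\op{Approx}(m,L)$ can be solved with $m^3(L+\log m)^{O(1)}$ operations.
\end{lemma}
\begin{proof}
We use the classical method of centres of gravity. Put $\eps=2^{-L}$ and maintain a polytope, initially $\BB$, with centroid $y$. Symmetric Gaussian elimination either shows that $y\in\spec_\eps$ or gives a vector $v$ with $v\tp(A(y)+\eps I)v<0$. In the first case record $y$ and add the cut $x_1\le y_1$. In the second add the cut $v\tp(A(x)+\eps I)v\ge0$. Each cut multiplies the volume by at most $1-1/e$ \cite{Gru}.

Let $x^\circ$ minimize $x_1$ on $\spec_0$. The cube $x^\circ+\frac{\eps^2}{2nm}(\BB-x^\circ)$ lies in $\spec_\eps\cap\{x_1\le x_1^\circ+\eps\}$. Within $O(L+\log m)$ cuts the polytope has smaller volume than such a cube, and we stop. Some point of the cube has then been removed, necessarily by a cut of the first kind. So we may return the best recorded point, or \emph{fail} if there is none. In fixed dimension the centroid of a polytope with $k$ facets costs $k^{O(1)}$ operations.
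\end{proof}

We need two more results from the literature. The first follows from the degree and bit size bounds for quantifier elimination \cite[Th.~14.16]{BPR} and from Cauchy's root bound.

\begin{lemma}\label{lem:qe}
Let $Z\subset\RR$ be defined by a first-order formula with $O(1)$ quantified variables, whose atoms are integer polynomials of degree and bit size at most $h\ge2$. Every boundary point of $Z$ is a root of a non-zero integer polynomial of degree and bit size $h^{O(1)}$. If it is not zero, its absolute value lies between $2^{-h^{O(1)}}$ and $2^{h^{O(1)}}$. In particular, if $Z$ contains all small enough positive numbers, it contains $(0,2^{-h^{O(1)}}]$.
\end{lemma}

\begin{lemma}[Renegar \cite{Ren}]\label{lem:renegar}
Let $Q\in\QQ[Z]$ have degree $d$ and all its roots of modulus at most $R$, and let $0<\eta\le R/4$. With $d^{O(1)}\log\log(R/\eta)$ operations one can compute $d$ elements of $\QQ[\mathrm i]$ such that every root of $Q$ is within $\eta$ of one of them.
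\end{lemma}

\subsection{Computing at a hidden point}

Fix integers $m,N,b\ge2$ and put
\[
\delta=2^{-b},\qquad \Lambda=\log(mNb).
\]
Section \ref{sec:search} reduces $\op{Approx}(m,Nb)$ to $\Lambda^{O(1)}$ instances of precision $O(b)$. It assumes that
\begin{equation}\label{standing}
N\ge\Lambda,\qquad b\ge c_0\Lambda .
\end{equation}
The constant $c_0$ is chosen last, large with respect to the finitely many other constants that occur. Thus every factor $2^{O(\Lambda)}=(mNb)^{O(1)}$ that we meet is less than $\delta^{-1}$. We absorb such factors into a spare power of $\delta$ without comment.

Let $\cR_j=\QQ[t_1,\dots,t_j]$, where $j$ is a constant. The \emph{weight} of $q\in\cR_j$ is the least integer $D\ge1$ such that $\deg q\le D$ and the absolute values of the coefficients sum to at most $\delta^{-D}$. Then $|q|\le\delta^{-2D}$ on $[-2,2]^j$. Weights are subadditive under products. Sums and products of $N^{O(1)}$ polynomials of weight $N^{O(1)}$ have weight $N^{O(1)}$ and cost $N^{O(1)}$ operations. The same holds for a substitution and for a determinant of size $N^{O(1)}$. An input scale $r$ counts with the weight of $1/r$.

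A \emph{program} is an algorithm, defined for every $j$, that computes with elements of $\cR_j$ through their coefficients. We think of $q\in\cR_j$ as standing for its value at a hidden point $t\in[-2,2]^j$. A program may call $\op{Approx}$ on rational pencils. It may also put \emph{queries} to an oracle. A query is a list of requests of one of two types, with common integer parameters $K,P\ge1$; we call $P$ the \emph{precision}.
\begin{itemize}
\item $\op{Float}_K(q;P)$, for $q\in\cR_j$. The answer is a rational $\bar q$. It is \emph{valid at $t$} if
\[
|\bar q-q(t)|\le\delta^K|q(t)|+\delta^P .
\]
\item $\op{Roots}(Q;P)$, for $Q\in\cR_j[Z]$ monic of degree $d$. The answer is a list $z_1,\dots,z_d\in\cR_j[\mathrm i]$. It is \emph{valid at $t$} if every complex root of $Q(t,Z)$ is within $\delta^P$ of some $z_i(t)$, or if some coefficient of $Q(t,Z)$ exceeds $\delta^{-P}$ in absolute value.
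\end{itemize}
The oracle has \emph{exponent} $e$ if the real and imaginary parts of its answers to $\op{Roots}$ have weight at most $(NP)^e$, whatever the weight of $Q$. For $j=0$, Lemma \ref{lem:renegar} provides a valid oracle of exponent $1$; an answer of modulus above $\delta^{-P-1}$ can be replaced by $0$.

A run is \emph{valid at $t$} if all its answers are. \emph{Every statement about the input and output of a program refers to their values at $t$, and is asserted for every $t\in[-2,2]^j$ at which the run is valid.} Accordingly we write $q$ for $q(t)$ in inequalities. A run may be valid at many points, and we shall exploit this.

\begin{defn}\label{def:fast}
A program is \emph{fast} if, for inputs of weight $N^{O(1)}$ and oracles of constant exponent, it obeys the following bounds.
\begin{enumerate}
\item It makes $\Lambda^{O(1)}$ queries and $\Lambda^{O(1)}$ calls, each call being to $\op{Approx}(m+O(1),O(b))$.
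\item Each query has $m^2N^{O(1)}$ requests, with $K=O(1)$ and $P=N^{O(1)}$. All queried and output polynomials have weight $N^{O(1)}$.
\item It performs $m^3N^{O(1)}$ further operations.
\end{enumerate}
The constants may depend on $j$, on the exponent, and on the constants that bound the input.
\end{defn}

A program returns \emph{fail} when it is about to exceed its bounds or reaches an instruction that it cannot carry out. It therefore suffices to check the bounds on valid runs and under the hypotheses for which success is claimed. A constant number of fast programs can be composed. One can also run $\Lambda^{O(1)}$ of them in succession, if the weights of their inputs have a common bound $N^{O(1)}$.

The next three subroutines handle a whole list of polynomials with one query.
\begin{itemize}
\item \emph{Comparison.} The sign of $\op{Float}_1(q-q';P+1)$ orders $q$ and $q'$ correctly unless $|q-q'|\le\delta^P$.
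\item $\op{Reduce}(q;P)$ is the real part of $\op{Roots}(Z-q;P)$. It has weight at most $(NP)^e$, and it is within $\delta^P$ of $q$ if $|q|\le\delta^{-P}$.
\item $\op{Invert}(q;P)$ obtains $\bar q=\op{Float}_2(q;P+2)$. It returns $0$ if $|\bar q|<\delta^P/2$, and $\bar q^{-1}\sum_{k<2P}(1-q/\bar q)^k$ otherwise. If $|q|\ge\delta^P$, then $|1-q/\bar q|\le\delta$, so the result is within $\delta^P$ of $1/q$.
\end{itemize}
Complex quantities are inverted through their squared modulus.

Finally, suppose that a test on the scales in $[\rho,1]$ has been passed at $1$, where $\rho\ge\delta^{N^{O(1)}}$ is a scale. \emph{Bisection} on the exponent finds, in $O(\Lambda)$ trials, a scale $r$ at which the test was passed and such that either $r=\rho$ or the test was failed at $r/2$. The test need not be monotone. In the same way we find a power of $4$ within a factor $2$ of a given rational between $\delta^{N^{O(1)}}$ and $\delta^{-N^{O(1)}}$. This replaces square roots when we normalize.

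\section{Parametric search for semidefinite systems}\label{sec:search}

\subsection{From a few bits to all bits}

Let $k$ be a constant. Let $a^*\in[-1,1]^k$ and $r^*\ge0$ be functions of the value at $t$ of some fixed input, which we omit from the notation. A \emph{refiner} for $(a^*,r^*)$ is a fast program that takes $a\in\cR_j^k$ and a scale $r$, returns \emph{fail} or $a'\in\cR_j^k$, and is sound and complete in the following sense.
\begin{itemize}
\item[(S)] Any returned $a'$ satisfies $\|a'-a^*\|_\infty\le\delta r$.
\item[(C)] It does not fail if $r\ge r^*$ and $\|a-a^*\|_\infty\le r$.
\end{itemize}

A refiner turns out not to need its starting point $a$. The idea is to run it with a variable in place of $a$. If a queried polynomial has a root very close to $a^*$, that root locates $a^*$. If not, the same run is valid at a rough approximation of $a^*$, and (S) forces the output to be accurate there as well.

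\begin{proposition}\label{prop:search}
Given a refiner for $(a^*,r^*)$, there is a fast program $\op{Search}(\rho)$, for scales $\rho$, that returns \emph{fail} or $a'$ with $\|a'-a^*\|_\infty\le\delta\rho$. It does not fail if $\rho\ge r^*$.
\end{proposition}
\begin{proof}
We remove the coordinates of $a$ from the input one at a time. Suppose that $\Phi(a_1,\dots,a_i;r)$ is fast, satisfies (S), and does not fail when $r\ge r^*$ and $|a_h-a_h^*|\le r$ for $h\le i$. We build $\Phi'(a_1,\dots,a_{i-1};\rho)$ with the same properties for $i-1$.

Write $\alpha=a_i^*$ and $\Phi(y,r)=\Phi(a_1,\dots,a_{i-1},y;r)$. The program $\Phi'$ computes some $y\in\cR_j$ and returns $\Phi(y,\rho)$, so it inherits (S). We may therefore assume that $\rho\ge r^*$ and $|a_h-a_h^*|\le\rho$ for $h<i$. Our task is to find $y$ with $|y-\alpha|\le\rho$, and we \emph{stop} as soon as we hold such a $y$. Until then we keep only the $i$th coordinate of the outputs of $\Phi$. For $r\ge\rho$, the call $\Phi(y,r)$ succeeds whenever $|y-\alpha|\le r$. Fix an integer $P_0=N^{O(1)}$ with $\delta^{P_0}\le\rho$.

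Steps 1 to 3 build an oracle for $\cR_{j+1}=\cR_j[T]$ at the hidden point $(t,\alpha)$.

\medskip\noindent\emph{Step 1: separating $\alpha$ from roots.}
We are given a constant $K$ and a list of $m^2N^{O(1)}$ monic polynomials in $\cR_j[T]$ of weight $N^{O(1)}$. We either stop, or find a scale $r\ge\rho$ and $y\in\cR_j$ such that no complex root of the list is within $r/4$ of $\alpha$, and
\begin{equation}\label{locate}
|y-\alpha|\le\delta^Kr,\qquad y\text{ has weight at most }(N(P_0+K+1))^e .
\end{equation}

First we show how to place any $u\in\cR_j$ relative to $\alpha$. Bisect on $[\rho,1]$ with the test ``$\Phi(u,r)$ succeeds'', using $\Phi(0,1)$ at $r=1$. If this ends at $\rho$, the output of $\Phi$ lets us stop. Otherwise we get $y_u$ and a scale $r_u$ with
\[
|y_u-\alpha|\le\delta r_u,\qquad |u-\alpha|>r_u/2\ge\rho .
\]
Comparing $u$ with $y_u$ then shows on which side of $\alpha$ it lies.

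Now use one $\op{Roots}$ query to approximate all roots of the list within $\delta\rho$. Sort the real parts of the answers with Batcher's network \cite{Bat}. It has $O(\Lambda^2)$ layers, and each layer is one query of comparisons with tolerance $\delta\rho$. Minimum and maximum are $1$-Lipschitz for the sup norm, so the result differs entrywise by $O(\Lambda^2\delta\rho)$ from the correctly sorted list.

A binary search over the positions finds two consecutive entries $u<\alpha<u'$, or else a first entry above $\alpha$ or a last entry below it. Let $r$ be the smaller of the one or two associated scales. The real part of every root is then at distance at least $r/2-O(\Lambda^2\delta\rho)>r/4$ from $\alpha$.

We also hold an approximation of $\alpha$ within $\delta r$. Successive calls to $\Phi$ with the scales $\delta r,\dots,\delta^Kr$ bring the error down to $\delta^{K+1}r$; if one of these scales is below $\rho$, we stop instead. Applying $\op{Reduce}$ with precision $P_0+K+1$ gives \eqref{locate}.

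\medskip\noindent\emph{Step 2: answering $\op{Float}_K(q;P)$.}
Take $d=\max(1,1+\deg_Tq)$ and put $\tilde q=q+\delta^{P+d+1}T^d$. This is a rational multiple of a monic polynomial, and $|\tilde q-q|\le\delta^{P+1}$ for $|T|\le2$. Apply Step 1, with the constant $K+3$, to all the $\tilde q$ of the query at once. Put $\varrho=\delta^{K+1}r$, so that
\begin{equation}\label{pair}
|y-\alpha|\le\delta^2\varrho .
\end{equation}
For complex $T$ with $|T-\alpha|\le\varrho$, the quotient $\tilde q(T)/\tilde q(y)$ is the product of $(T-\zeta)/(y-\zeta)$ over the $d$ roots $\zeta$. Each factor is within $10\delta^{K+1}$ of $1$. Hence $\bar q=\op{Float}_{K+1}(\tilde q(y);P+1)$ satisfies
\begin{equation}\label{disc}
|\bar q-q(T)|\le\delta^K|q(T)|+\delta^P\quad\text{on the complex disc }|T-\alpha|\le\varrho .
\end{equation}
We answer $\bar q$.

\medskip\noindent\emph{Step 3: answering $\op{Roots}(Q;P)$.}
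Let $Q\in\cR_j[T,Z]$ have degree $d$ in $Z$. Put $\eta=\delta^{d(P+1)}$ and $P_1=d^2(P+1)$. For $0\le\nu<d$ let $\Delta_\nu\in\cR_j[T]$ be the discriminant of $Q_\nu=Q+\nu\eta$. Apply Step 2, with $K=1$ and precision at least $P_1+2$, to the coefficients of $Q$ and to the $\Delta_\nu$, for all $Q$ in the query at once. This gives one pair $(y,\varrho)$ and estimates satisfying \eqref{disc}.

If the estimate of a coefficient of $Q$ exceeds $2\delta^{-P}$ in absolute value, then any answer is valid on the disc, and we return zeros. Otherwise all roots of all $Q_\nu$ are bounded by $\delta^{-P-1}$ on the disc. We have
\[
|\Delta_\nu(\alpha)|=d^d\prod_\omega|Q(\alpha,\omega)+\nu\eta|,
\]
where $\omega$ runs over the $d-1$ critical points of $Q(\alpha,\cdot)$. Each factor is below $\eta/2$ for at most one $\nu$. So some $\nu$ has $|\Delta_\nu(\alpha)|\ge(\eta/2)^{d-1}\ge\delta^{P_1}$. Choose the $\nu$ whose estimate is largest in absolute value. By \eqref{disc}, $|\Delta_\nu|\ge\delta^{P_1}/2$ on the disc. The roots of $Q_\nu$ are therefore $d$ holomorphic functions of $T$ there. Since $|Q_\nu|\le d\eta$ at a root of $Q$, every root of $Q$ is within $(d\eta)^{1/d}\le2\delta^{P+1}$ of one of them.

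Expand such a function as $\zeta=\sum_k\zeta_k\xi^k$, where $\xi=2(T-y)/\varrho$. Cauchy's estimate gives $|\zeta_k|\le\delta^{-P-1}$. If $|T-\alpha|\le\delta^2\varrho$, then $|\xi|\le4\delta^2$, and the terms with $k>2P+2$ contribute less than $\delta^{P+1}$.

It remains to approximate the other coefficients. The number $\zeta_0$ is a root of $Q_\nu(y,Z)$. For $k\ge1$, implicit differentiation gives
\[
\zeta_k=\frac{(\varrho/2)^k}{k!}\,\frac{G_k(y,\zeta_0)}{Q_Z(y,\zeta_0)^{2k-1}},
\]
where $G_1=-Q_T$ and $G_{k+1}=Q_Z\,E(G_k)-(2k-1)\,G_k\,E(Q_Z)$, with $E=Q_Z\partial_T-Q_T\partial_Z$. These polynomials have weight $N^{O(1)}$. The $d$ numbers $Q_Z(y,\zeta_0)$ are at most $\delta^{-N^{O(1)}}$ in modulus, and their product is $\pm\Delta_\nu(y)$. So each is at least $\delta^{N^{O(1)}}$ in modulus, and the formula amplifies a small error in $\zeta_0$ by at most $\delta^{-N^{O(1)}}$.

We call $\op{Roots}$ on $Q_\nu(y,Z)$ and evaluate the formula at each answer using $\op{Invert}$, both with a large enough precision $N^{O(1)}$. For each function $\zeta$, one of the answers yields $\zeta_0,\dots,\zeta_{2P+2}$ within $\delta^{P+1}$. Apply $\op{Reduce}$ with precision $P+2$ to the real and imaginary parts of these coefficients, and return the $d$ truncated series. This answer is valid at $(t,T)$ for all real $T$ with $|T-\alpha|\le\delta^2\varrho$.

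By \eqref{locate} and $\varrho\ge\delta^{P_0+2}$, the answer has weight at most $(NP)^{e'}$. Here $e'$ depends only on $e$ and on the exponent in $P_0=N^{O(1)}$. It does not depend on $Q$ or on earlier queries. So the new oracle has constant exponent.

\medskip\noindent\emph{Step 4: the simulation.}
Run $\Phi(T,\rho)$ over $\cR_j[T]$, answering its queries by Steps 2 and 3 and passing on its calls to $\op{Approx}$. Suppose that we never stop. The run is valid at $(t,\alpha)$, where the input $T$ has the value $\alpha$. So it returns some $a'(T)$.

Each query produced a pair $(y,\varrho)$ satisfying \eqref{pair}, and its answers are valid for $|T-\alpha|\le\delta^2\varrho$. Take the pair with the least $\varrho$, or $y=0$ if there was no query. Then the whole run is also valid at $(t,y(t))$. The fixed input does not involve $T$, so $a^*$ is the same at this point. Property (S) at this point gives $|a'(y)-\alpha|\le\delta\rho$, and we stop with $a'(y)\in\cR_j$.

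The simulated run obeys Definition \ref{def:fast}, because its oracle has constant exponent. Each of its $\Lambda^{O(1)}$ queries costs $\Lambda^{O(1)}$ queries over $\cR_j$, $O(\Lambda^2)$ runs of $\Phi$ over $\cR_j$ on inputs of weight $N^{O(1)}$, and $m^2N^{O(1)}$ operations. Hence $\Phi'$ is fast.
\end{proof}

\subsection{Rescaling a linear matrix}

Gaussian elimination needs $m$ successive divisions, which is too many queries. We use instead the fact that all entries are polynomials of low degree in few variables. This lets us eliminate a constant fraction of the rows at once.

\begin{lemma}\label{lem:whiten}
There is a fast program $\op{Whiten}$ whose input is an integer $P=N^{O(1)}$ and a symmetric matrix $H$ of size $mN^{O(1)}$. If $\delta^PI\preceq H\preceq\delta^{-P}I$, it returns a square matrix $V$ with
\[
\tfrac14I\preceq V\tp HV\preceq4I,\qquad\text{equivalently}\qquad \tfrac14H^{-1}\preceq VV\tp\preceq4H^{-1}.
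\]
\end{lemma}
\begin{proof}
There will be $O(\Lambda)$ rounds, each widening the range of the spectrum by at most a factor $10$ at either end. After increasing $P$ by one, we may assume that the input $H$ of every round has spectrum in $[\delta^P,\delta^{-P}]$. We describe a round for $H$ of size $m'$.

\smallskip\noindent\emph{Orthogonal vectors.}
Apply $\op{Reduce}$ with precision $P+2$ to get a symmetric matrix $H_1$ of weight at most $D=(N(P+2))^e$. Put $p=\lceil m'/(2\cdot3^j)\rceil$. Choose non-zero vectors $u_1,\dots,u_p\in\cR_j^{m'}$ of degree at most $D$, one after another, so that the polynomial identities
\[
u_i\tp u_k=u_i\tp H_1u_k=0\qquad(i<k)
\]
hold. This is possible because $u_k$ has $m'\binom{D+j}j$ coefficients, while the number of homogeneous linear conditions on them is at most
\[
2(p-1)\binom{3D+j}{j}\le2(p-1)3^j\binom{D+j}j<m'\binom{D+j}j .
\]
Updating a basis of the solution space after each new condition costs $m^3N^{O(1)}$ operations in total. Scale each $u_k$ so that its largest coefficient has absolute value $1$.

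\smallskip\noindent\emph{A small shift.}
The $u_k$ might vanish at $t$. Put $\eta=\delta^{2D+P+3}$ and consider the shifts $h\in\eta\{1,\dots,2jD\}^j$. We claim that, for each $k$, at least half of the shifts satisfy
\[
\|u_k(t+h)\|\ge\theta:=(\eta/24)^{jD}.
\]
Indeed, let $q=c\prod_i(X-z_i)$ be univariate of degree at most $D$. Its coefficients are at most $2^D|c|\prod_i\max(1,|z_i|)$ in absolute value. If $|x|\le3$ and $|x-z|\ge\eta/2$, then $|x-z|\ge\frac{\eta}{12}\max(1,|z|)$. So at all but $D$ points of a grid of step $\eta$ in $[-3,3]$, the value $|q(x)|$ is at least $(\eta/24)^D$ times the largest coefficient. Now substitute the $j$ variables one at a time. Each time, apply this bound to the univariate polynomial that contains the largest current coefficient. Each substitution discards at most a fraction $1/(2j)$ of the shifts, which proves the claim.

Estimate all the $\|u_k(t+h)\|^2$ with one $\op{Float}_1$ query of absolute error term at most $\delta\theta^2$. Pick a shift $h$ for which at least $p/2$ estimates are at least $\theta^2/2$. Let the columns of $U$ be the corresponding vectors $u_k(\cdot+h)$, scaled by powers of $2$ to have norms in $[\frac12,2]$. Put $H_2=H_1(\cdot+h)$. Then $U\tp U$ and $\Delta=U\tp H_2U$ are diagonal. By the choice of $\eta$, we have $\|H_2-H\|\le2m'\delta^{P+2}$.

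\smallskip\noindent\emph{Elimination.}
A $\op{Float}$ query gives a rational matrix $\bar U$ with $\|\bar U-U\|\le3m'\delta$. Gram--Schmidt orthogonalization gives a rational matrix $C$ whose columns are an orthogonal basis of the orthogonal complement of the range of $\bar U$. Dividing each column by its largest entry and then by a power of $2$, we make the norms lie in $[\frac12,2]$. The square matrix $B=(U\ \ C)$ has singular values in $[\frac13,3]$. Let $E$ be the diagonal matrix obtained from $\Delta$ by $\op{Invert}$ with precision $5P+2$, and write
\[
B\tp H_2B=\begin{pmatrix}\Delta&F\\F\tp&G\end{pmatrix},\qquad
W=B\begin{pmatrix}I&-EF\\0&I\end{pmatrix},\qquad H'=G-F\tp EF .
\]
The matrices $\Delta$, $E$ and $F$ have norm $O(\delta^{-P})$. So $H'$ is within $O(\delta^{P+2})$ of the Schur complement of $\Delta$, and $W\tp H_2W$ is within $O(\delta^{P+2})$ of $\Delta\oplus H'$. It follows that the spectra of $\Delta$ and $H'$ lie in $[\lambda_{\min}(H)/10,\,10\lambda_{\max}(H)]$, and that
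\[
(1-\delta)(\Delta\oplus H')\preceq W\tp HW\preceq(1+\delta)(\Delta\oplus H').
\]

The next round treats $H'$, whose size is at most $(1-3^{-j}/4)m'$. After $O(\Lambda)$ rounds, let $V_0$ be the product of the matrices $W$, padded with identity blocks. Then $V_0\tp HV_0$ is within a factor $1+O(\Lambda\delta)$ of the direct sum of the diagonal matrices $\Delta$. Estimate their entries and scale the columns of $V_0$ by powers of $2$ to obtain $V$.

Each round makes $O(1)$ queries and starts with $\op{Reduce}$ at the same precision. So the weights of $W$ and $H'$ have a bound $N^{O(1)}$ that does not depend on the round. Hence $V$ has weight $\Lambda N^{O(1)}=N^{O(1)}$, and the program is fast.
\end{proof}

The next lemma normalizes a positive definite member of a pencil without knowing which member it is.

\begin{lemma}\label{lem:gauge}
There is a fast program whose input is a constant $K$, an integer $P=N^{O(1)}$, and symmetric matrices $B_0,\dots,B_n$ of size $m+O(1)$, with the following property. Suppose that for some unit vector $y\in\RR^{n+1}$ the matrix $X=\sum_iy_iB_i$ satisfies $X\succeq\delta^PI$ and $\pm B_i\preceq\delta^{-K}X$ for all $i$. Then the program returns a square matrix $W$ with
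\[
\delta^{2K+3}I\preceq W\tp XW\preceq\delta^{-1}I .
\]
\end{lemma}
\begin{proof}
The matrices
\[
\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes i}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)}\qquad(0\le i\le n)
\]
are symmetric, square to $I$, and anticommute. Put $\cD=\sum_i\gamma_i\otimes B_i$, $\Gamma=\sum_iy_i\gamma_i\otimes I$ and $\hat X=I\otimes X$. Then $\Gamma$ is symmetric and orthogonal, and $\Gamma\cD+\cD\Gamma=2\hat X$. So for every vector $v$ and every $s>0$,
\begin{equation}\label{cliff}
v\tp\hat Xv=\langle\Gamma v,\cD v\rangle\le\|v\|\,\|\cD v\|\le\frac1{2s}\,v\tp(\cD^2+s^2I)v .
\end{equation}
In particular the eigenvalues of $\cD$ are at least $\delta^P$ in absolute value. Enlarging $P$, we may assume that they are also at most $\delta^{-P}$. Define
\[
G=\sum_{k=-P}^{P}\delta^k(\cD^2+\delta^{2k}I)^{-1}.
\]
By \eqref{cliff}, $G\preceq2P\hat X^{-1}$.

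If $\omega$ is an eigenvalue of $\cD$, then some $\delta^k$ in the sum lies in $[\delta|\omega|,|\omega|]$. The corresponding eigenvalue of $G$ is therefore at least $\delta/(2|\omega|)$. Also $\|\hat X^{-1/2}\cD\hat X^{-1/2}\|\le(n+1)\delta^{-K}$. Hence
\[
G^{-1}\preceq4\delta^{-2}\,\cD G\cD\preceq8P\delta^{-2}\,\cD\hat X^{-1}\cD\preceq8P(n+1)^2\delta^{-2K-2}\hat X .
\]
Thus $G$ lies between two multiples of $\hat X^{-1}$. Its leading principal block $G_0$, of the size of $X$, lies between the same multiples of $X^{-1}$.

Apply $\op{Whiten}$ to the direct sum of the matrices $\cD^2+\delta^{2k}I$. The diagonal blocks of $VV\tp$ approximate all their inverses within a factor $4$. So we obtain $G_1$ within a factor $4$ of $G_0$. Put $V_1=\op{Whiten}(G_1)$ and $W=\op{Whiten}(V_1V_1\tp)$. In all three calls the spectrum lies between $\delta^{N^{O(1)}}$ and $\delta^{-N^{O(1)}}$. Now $WW\tp$ is within a factor $64$ of $G_0$, so $\delta^{2K+3}X^{-1}\preceq WW\tp\preceq\delta^{-1}X^{-1}$. This is equivalent to the claim.
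\end{proof}

\subsection{Thin spectrahedra}

We first solve problems whose feasible set is thick in every direction, and then give up one direction at a time.

\begin{proposition}\label{prop:solve}
For $0\le k\le n$ there is a fast program $\op{Solve}_k$. Its input is a pencil $A$ of size $m+O(1)$, a scale $\eps$ (the tolerance), and a constant $K\ge1$.
\begin{enumerate}
\item It returns \emph{fail} or a point of $\spec_\eps(A)$.
\item If $\pi_k(\spec_0(A))$ contains a ball of radius $\delta^K$, it returns a point whose first coordinate is at most $\min_{\spec_0(A)}x_1+\delta^K$.
\end{enumerate}
\end{proposition}
For $k=0$ the hypothesis in part 2 says only that $\spec_0(A)\neq\emptyset$.

\begin{proof}
We use descending induction on $k$.

\medskip\noindent\emph{The case $k=n$.}
Put $B_0=A_0+\eps I$ and $B_i=A_i$ for $i\ge1$. Let $W$ be the output of Lemma \ref{lem:gauge} for the constant $K+1$ and for $P$ with $\delta^P\le\delta\eps$. Put
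\[
\tilde B(x)=W\tp(A(x)+\eps I)W,\qquad\theta=\delta^{3K+7}.
\]
Apply $\op{Float}_{4K+10}$ with precision $4K+10$ to the entries of the coefficient matrices of $\tilde B$, obtaining a rational symmetric pencil $\bar B$. Fail if one of its entries exceeds $2\delta^{-K-2}$ in absolute value. Otherwise $\|\bar B(x)-\tilde B(x)\|\le\theta$ on $\BB$. Return the answer of $\op{Approx}$ for the pencil $\bar B-3\theta I$ and $L=(3K+7)b$.

A returned point satisfies $\tilde B(x)\succeq\theta I$. Then $W$ is invertible and $A(x)+\eps I\succ0$. This proves part 1.

Suppose that $\spec_0$ contains a ball of radius $\delta^K$ with centre $x^\circ$, and put $X_0=A(x^\circ)+\eps I$. Then $X_0\succeq\eps I$, $\pm A_i\preceq\delta^{-K}X_0$ for $i\ge1$, and $\pm B_0\preceq(1+n\delta^{-K})X_0$. So Lemma \ref{lem:gauge} applies with $y$ proportional to $(1,x^\circ)$. It gives $\tilde B(x^\circ)\succeq\delta^{2K+5}I$ and $\|W\tp B_iW\|\le\delta^{-K-2}$. Move a minimizer of $x_1$ on $\spec_0$ a fraction $\delta^{K+1}$ of the way to $x^\circ$. At the resulting point $\tilde B\succeq\delta^{3K+6}I$, hence $\bar B-3\theta I\succeq0$. So $\op{Approx}$ returns a point with first coordinate at most $\min_{\spec_0}x_1+2\delta^{K+1}+\theta$. This proves part 2.

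\medskip\noindent\emph{The case $k<n$: probing a slab.}
Multiplying $A$ and $\eps$ by the same power of $\delta$, we may assume that $\|A_i\|\le1$ for all $i$. Write $\pi=\pi_k$. Let $f$ be $x_{k+1}$ plus an affine function of $\pi(x)$, and let $R>0$. We allow one optional affine inequality $\mathcal I$, in which $x_{k+1}$ has coefficient $0$ or $\pm1$. Put
\[
\mathcal Z=\{x\in\spec_s:\ |f(x)|\le R,\ \mathcal I\text{ holds}\}.
\]
The subroutine $\op{Probe}(s,f,R,\mathcal I)$ appends $\mathcal I$ and $1\pm x_{k+1}\ge0$ to $A+sI$ as diagonal entries, and replaces the coordinate $x_{k+1}$ by $f/R$. It calls $\op{Solve}_{k+1}$ with a tolerance $\eta$ and a constant $K'$. It writes the answer in the original coordinates and divides $x_{k+1}$ by $1+\eta$, which moves the point by at most $\eta$ and puts it in $\BB$. By induction, $\op{Probe}$ is fast and has two properties.
\begin{itemize}
\item[(P1)] A returned point lies in $\spec_{s+2\eta}$, and satisfies $|f|\le R$ and $\mathcal I$ up to an error $2\eta$.
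\item[(P2)] If the image of $\mathcal Z$ under $(\pi,f/R)$ contains a ball of radius $\delta^{K'}$, a point is returned. Its first coordinate exceeds $\min_{\mathcal Z}x_1$ by at most $\delta^{K'}$ if $k\ge1$, and by at most $R\delta^{K'}+\eta$ if $k=0$.
\end{itemize}

We also use two elementary facts. Let $\Omega\subset[-1,1]^k$ be a ball of radius $\varrho\le1$, and let $\frac12\Omega$ be the concentric ball of half the radius.
\begin{itemize}
\item[(G1)] If an affine function is bounded by $\beta$ on $\Omega$, then its coefficients, and its values on $[-1,1]^k$, are $O(\beta/\varrho)$.
\item[(G2)] Let $\mathcal C\subset\BB$ be convex, with $\Omega\subset\pi(\mathcal C\cap\{f=0\})$, and let $q\in\mathcal C$. Then the image of $\mathcal C$ under $(\pi,f)$ contains $\frac12\Omega\times J$, where $J$ is the interval between $0$ and $\delta\varrho f(q)$.
\end{itemize}
For (G2), note that the section of the image at height $\vartheta f(q)$ contains $(1-\vartheta)\Omega+\vartheta\pi(q)$. This set contains $\frac12\Omega$ for $0\le\vartheta\le\delta\varrho$.

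\medskip\noindent\emph{The hidden hyperplane.}
The output of $\op{Solve}_k$ will be that of a probe with $s+2\eta\le\eps$, so part 1 follows from (P1). From now on assume the hypothesis of part 2. Put
\[
\sigma=\delta^{2K+2},\qquad M=2n+3 .
\]
Contract $\spec_0$ by the ratio $\delta^K/4$ towards a minimizer of $x_1$. The projection of the contracted set contains a ball of radius $\delta^{2K}/4$. Lift the vertices of a regular simplex inscribed in this ball. We obtain a $k$-simplex
\[
\Sigma\subset\spec_0\cap\{x_1\le\min\nolimits_{\spec_0}x_1+\delta^K/2\}
\]
whose projection contains a ball $\Omega$ of radius $\sigma/\delta$. Fix one such $\Sigma$ for each value of the pencil. For $a=(a_0,\dots,a_k)$ put
\[
f_a(x)=x_{k+1}-\sigma^{-1}(a_0+a_1x_1+\cdots+a_kx_k).
\]
There is a unique $a^*$ such that $f^*=f_{a^*}$ vanishes on $\Sigma$, and $\|a^*\|_\infty\le1$ by (G1). Define the width
\[
w(s)=\max_{\spec_s}|f^*| .
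\]
It is non-decreasing. Taking midpoints with a point of $\Sigma$ shows that $w(2s)\le2w(s)$. Moving a point of $\Sigma$ by $s$ in the coordinate $x_{k+1}$, inside $\BB$, shows that $w(s)\ge s$ for $s\le1$.

We construct a refiner for $a^*$ and $r^*=\sigma^{-M}w(\eps/2)$. On input $(a,r)$ put $R=r/\sigma^2$. All probes use $\delta^{K'}=\sigma^{M+4}$ and $\eta=\sigma^Mr\eps$. They will have $s\ge\eps/2$, so their outputs lie in $\spec_{2s}$.

\medskip\noindent\emph{Claim.}
Suppose that $\|a-a^*\|_\infty\le r$ and $w(s)\ge\sigma^Mr/2$. Then $\op{Probe}(s,f_a,R)$ succeeds. Moreover, if $g$ is affine on $\RR^k$ with $\|\nabla g\|_\infty=1$, it succeeds with at least one of the inequalities $g\circ\pi\ge\sigma$ and $g\circ\pi\le-\sigma$.

\smallskip
Indeed, by (G2) the image of $\spec_s$ under $(\pi,f^*/R)$ contains $\frac12\Omega\times J$, where $J$ has endpoint $0$ and length $\sigma^{M+3}/2$. The difference $(f_a-f^*)/R$ is an affine function of $\pi(x)$ with coefficients at most $\sigma$ in absolute value. After this shear the cylinder lies in $|f_a/R|\le1$. It contains a ball of radius $\sigma^{M+4}$ above every ball of radius $\sigma$ in $\frac12\Omega$. On one such ball $|g|\ge\sigma$. The claim follows from (P2).

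\medskip\noindent\emph{Finding a simplex.}
The subroutine $\op{Simplex}(s)$ computes points $p_0,\dots,p_k\in\spec_{2s}$. For each it obtains, by $\op{Float}$, a rational $y_i$ within $\sigma^{n+2}$ of $\pi(p_i)$. It takes $p_0=\op{Probe}(s,f_a,R)$. For $1\le i\le k$ it chooses a rational affine $g$ with $\|\nabla g\|_\infty=1$ that vanishes at $y_0,\dots,y_{i-1}$, and takes $p_i$ from either of the two probes in the claim. It fails if some $p_i$ is not found. Under the hypotheses of the claim it succeeds.

Whenever it succeeds, (P1) shows that $y_i$ is at distance at least $\sigma/(3\sqrt n)$ from the affine hull of its predecessors. So the simplex with vertices $\pi(p_i)$ has volume at least a constant times $\sigma^k$. It lies in $[-1,1]^k$ and $k<n$, so it contains a ball $\Omega'$ of radius $\sigma^n$.

\medskip\noindent\emph{The refiner.}
Fail if $\op{Simplex}(1)$ fails. Otherwise bisect on the scales $s\in[\eps/2,1]$ with the test ``$\op{Simplex}(s)$ succeeds''. Keep the final $s$ and its points $p_i$. Let $\hat a$ be defined by $f_{\hat a}(p_i)=0$ for all $i$. By Cramer's rule and $\op{Invert}$, compute $a'$ with $\|a'-\hat a\|_\infty\le\sigma^{M+2}r$. Then $|f_{a'}-f_{\hat a}|\le\sigma^Mr$ on $\BB$. Put $h=\sigma^{n+2}r$ and run
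\[
\op{Probe}(2s,f_{a'},2h,\ f_{a'}\ge h)\qquad\text{and}\qquad\op{Probe}(2s,f_{a'},2h,\ f_{a'}\le-h).
\]
Return $a'$ if both fail. Otherwise return \emph{fail}. This program is fast.

To prove (C), let $r\ge r^*$ and $\|a-a^*\|_\infty\le r$. Since $w(1)\ge1$, the call $\op{Simplex}(1)$ succeeds. The final $s$ satisfies $w(s)\le\sigma^Mr$. For $s=\eps/2$ this is the inequality $r\ge r^*$. Otherwise it follows from the claim and the failure at $s/2$. Hence $|f_{\hat a}-f^*|\le w(2s)\le2\sigma^Mr$ at the points $p_i$. By (G1) for $\Omega'$, this difference is $O(\sigma^{M-n}r)=O(\sigma h)$ on $\BB$. Thus
\[
|f_{a'}|\le w(4s)+O(\sigma h)<h/2\quad\text{on }\spec_{4s}.
\]
By (P1), both probes fail, and $a'$ is returned.

To prove (S), suppose that $a'$ is returned, with no assumption on $(a,r)$. Suppose that $|f_{\hat a}|\ge\sigma r$ somewhere on $\spec_{2s}$. Then (G2), for $\Omega'$ and $f_{\hat a}$, gives a cylinder over $\frac12\Omega'$ of height at least $\delta\sigma^{n+1}r\ge3h$. For one of the two probes, the image of $\mathcal Z$ then contains $\frac12\Omega'\times[\frac12,1]$ or $\frac12\Omega'\times[-1,-\frac12]$. By (P2) that probe would have succeeded. Hence $|f_{\hat a}-f^*|=|f_{\hat a}|<\sigma r$ on $\Sigma$. By (G1) for $\Omega$, we get $\|\hat a-a^*\|_\infty\le\sigma r$. Therefore $\|a'-a^*\|_\infty\le\delta r$.

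\medskip\noindent\emph{Conclusion.}
Proposition \ref{prop:search} now provides $\op{Search}$. The program $\op{Solve}_k$ bisects on the scales $r\in[\eps/2,1]$ with the test ``$\op{Search}(r)$ succeeds''. At $r=1$ the test counts as passed, with output $0$. This yields $a$ and $r$ with $\|a-a^*\|_\infty\le r$. Moreover $r\le2r^*$, because either $\op{Search}(r/2)$ failed or $r=\eps/2\le w(\eps/2)\le r^*$.

Return $\op{Probe}(\eps/2,f_a,r/\sigma^2)$. It succeeds by the claim, and its set $\mathcal Z$ contains $\Sigma$. By (P2), the first coordinate of its output is at most $\min_{\spec_0}x_1+\delta^K/2+\sigma^{M+2}+\eta$. This proves part 2.
\end{proof}

So far the objective is minimized only to $O(b)$ bits. One more search removes this restriction.

\begin{proposition}\label{prop:reduce}
Under \eqref{standing}, and for $L\le Nb$, the problem $\op{Approx}(m,L)$ is solved by a fast program with $j=0$.
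\end{proposition}
\begin{proof}
Multiply $A$ by $\delta^{N+1}$, so that $\|A_i\|\le1$, and put $\eps=\delta^{N+1}2^{-L}$. The output will come from $\op{Solve}_0$ or from a probe, and will lie in $\spec_\eps$ in any case. So we may assume that $\spec_0\ne\emptyset$.

Let $p\in\spec_{\eps/2}$ be returned by $\op{Solve}_0$, and put $\alpha=\min_{\spec_{\eps/2}}x_1$. Then $[\alpha,p_1]\subset\pi_1(\spec_{\eps/2})$. We build a refiner for $(\alpha,0)$.

On input $(a,r)$, let $\op{Window}(c,R)$ denote $\op{Probe}(\eps/2,x_1-c,R)$ with $k=0$, $K'=3$ and $\eta=\delta^3\eps r$. Its outputs lie in $\spec_{\eps/2+2\eta}$. Moving such a point a fraction $4\eta/\eps$ of the way to a point of $\spec_0$ brings it into $\spec_{\eps/2}$. So every output satisfies
\begin{equation}\label{lower}
x_1\ge\alpha-8\eta/\eps\ge\alpha-\delta^2r .
\end{equation}
Run $\op{Window}(a,2r)$. Among $p$ and the output, if there is one, let $q$ be the point with the smaller first coordinate, compared with tolerance $\delta^2r$. Then $\alpha-\delta^2r\le q_1\le p_1+\delta^2r$. Run $\op{Window}(q_1-\delta r/2,\,\delta r/4)$. Return $q_1$ if it fails, and return \emph{fail} otherwise.

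If $q_1>\alpha+\delta r$, the second window lies inside $[\alpha,p_1]$, and that probe succeeds by (P2). This proves (S).

For (C), let $|a-\alpha|\le r$. Either $p_1\le\alpha+\delta^2r$, or by (P2) the first probe returns a point with $x_1\le\alpha+\delta^2r$. In both cases $q_1\le\alpha+2\delta^2r$. By (P1), an output of the second probe would contradict \eqref{lower}. So $q_1$ is returned.

Finally compute $a=\op{Search}(\eps)$, run the refiner on $(a,\eps)$, and return its point $q$. It lies in $\spec_\eps$, and $q_1\le\alpha+\eps\le\min_{\spec_0}x_1+2^{-L}$.
\end{proof}

\section{Algorithm}

\subsection{Description}

We return to \eqref{sdp}, with $m,\tau,L\ge2$. Clearing denominators multiplies $\tau$ by $O(m^2)$, which does not affect our bounds. So we assume that the data are integers.

To treat all objectives alike we use Tikhonov regularization. If $\spec(A)\ne\emptyset$ and $\mu>0$, the function $\ell(x)+\mu\|x\|^2$ has a unique minimizer $x_\mu$ on $\spec(A)$. Let $z_\mu$ be the minimum. Then $(z_\mu,x_\mu)$ is the unique minimizer of $z$ on the spectrahedron of
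\[
\hat A_\mu(z,x)=A(x)\oplus\begin{pmatrix}z-\ell(x)&\mu x\tp\\ \mu x&\mu I_n\end{pmatrix}.
\]
The algorithm uses constants $c_1,\dots,c_4$, which depend only on $n$ and are fixed in the proof below.

\medskip\noindent\textbf{Procedure} \textsc{ExactSDP}$(A,\ell,L)$
\begin{enumerate}
\item Put $h=m\tau L$ and $L'=h^{c_4}$. By repeated squaring compute $R_0=2^{h^{c_1}}$, $\mu=2^{-h^{c_2}}$ and $R=2^{h^{c_3}}$.
\item Solve $\op{Approx}(m,L')$ for the pencil $A(R_0x)$. If the answer is \emph{fail}, return ``infeasible''.
\item Solve $\op{Approx}(m+n+1,L')$, in $n+1$ variables, for the pencil $\hat A_\mu(Rz,Rx)$. Let $(\bar z,\bar x)$ be $R$ times the answer, and put $\bar v=\ell(\bar x)$.
\item If $\bar v<-2R_0$, return ``unbounded''.
\item If $\|\bar x\|^2>4R_0^2$, return ``not attained'' and $\bar v$.
\item Return ``attained'', $\bar v$ and $\bar x$.
\end{enumerate}

\begin{theorem}\label{thm:correct}
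For every pencil $A$ and every linear form $\ell$, \textsc{ExactSDP} returns the status of \eqref{sdp}. If $v^*$ is finite, then $|\bar v-v^*|\le2^{-L}$. If it is attained, then $\|\bar x-x^*\|\le2^{-L}$.
\end{theorem}
\begin{proof}
Positive semidefiniteness is a sign condition on the coefficients of the characteristic polynomial, and these have degree and bit size $h^{O(1)}$. Hence each requirement below is a formula to which Lemma \ref{lem:qe} applies, once the earlier constants are fixed.

Choose $c_1$ so that $R_0$ bounds each of the following whenever it exists and is finite: the least norm of a feasible point, $|v^*|$, and $\|x^*\|$.

Suppose that the problem is feasible. For every feasible $x$ we have $\ell(x_\mu)\le\ell(x)+\mu\|x\|^2$, so $\ell(x_\mu)\to v^*$ as $\mu\to0$. Every limit point of $x_\mu$ is therefore a minimizer. If there is no minimizer, then $\|x_\mu\|\to\infty$. If there is one, then $\|x_\mu\|\le\|x^*\|$, and hence $x_\mu\to x^*$. So the following hold for all small enough $\mu$:
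\begin{itemize}
\item if $v^*=-\infty$, then $\ell(x_\mu)\le-3R_0$;
\item if $v^*$ is finite, then $|\ell(x_\mu)-v^*|\le2^{-L-1}$;
\item if $v^*$ is not attained, then $\|x_\mu\|\ge3R_0$;
\item if $v^*$ is attained, then $\|x_\mu-x^*\|\le2^{-L-1}$.
\end{itemize}
Choose $c_2$ so that they hold for the value of $\mu$ in step 1. Choose $c_3$ so that $(z_\mu,x_\mu)\in[-R,R]^{n+1}$.

By compactness, two further statements hold for all small enough $\eps>0$. If $\spec(A)=\emptyset$, then $A(x)+\eps I\succeq0$ has no solution in $[-R_0,R_0]^n$. If $\spec(A)\ne\emptyset$, then every $(z,x)\in[-R,R]^{n+1}$ with $\hat A_\mu(z,x)+\eps I\succeq0$ and $z\le z_\mu+R\eps$ satisfies
\[
\|x-x_\mu\|\le2^{-L-1},\qquad|\ell(x)-\ell(x_\mu)|\le2^{-L-1}.
\]
Choose $c_4$ so that both hold for $\eps=2^{-L'}$, and so that $2^{L'}$ bounds the entries of both pencils.

Step 2 then decides feasibility. In the feasible case, step 3 returns a point $\bar x$ that satisfies the last display. The four properties of $\mu$ now show that steps 4 to 6 are correct.
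\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:cost}
Fix $n$. The problem $\op{Approx}(m,L)$ can be solved deterministically with
\[
m^3\cdot2^{O\left(\sqrt{\lambda\log\lambda}\right)}
\]
operations, where $\lambda=\log(mL)$. The same bound holds for \textsc{ExactSDP}, with $\lambda=\log(m\tau L)$. In particular, for every $\gamma>0$, \textsc{ExactSDP} uses at most $C(n,\gamma)\,m^{3+\gamma}(\tau L)^\gamma$ operations.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:base} we may assume that $\lambda$ exceeds a large constant. Fix $N=2^{\lceil\sqrt{\lambda\log\lambda}\,\rceil}$ for the whole recursion. Consider an instance $\op{Approx}(m',L')$ with $m'\le m+O(\lambda)$ and $L'\le L$, and put $b=\lceil L'/N\rceil$. Then $\log(m'Nb)\le3\lambda\le N$.

If $b<3c_0\lambda$, then $L'=N^{O(1)}$, and Lemma \ref{lem:base} solves the instance with $m^3N^{O(1)}$ operations.

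Otherwise \eqref{standing} holds. We run the program of Proposition \ref{prop:reduce}, answering $\op{Float}$ exactly and $\op{Roots}$ by Lemma \ref{lem:renegar}. This takes $m^3N^{O(1)}$ operations and $\lambda^{O(1)}$ recursive calls. Each call has size $m'+O(1)$ and precision $O(b)\le L'/\sqrt N$.

The recursion therefore has depth $O(\lambda/\log N)=O(\sqrt{\lambda/\log\lambda})$, which justifies the bound on $m'$. It has $2^{O(\sqrt{\lambda\log\lambda})}$ nodes, each of cost $m^3N^{O(1)}$. This proves the first assertion.

\textsc{ExactSDP} makes two calls to $\op{Approx}$, in $n$ and $n+1$ variables, with precision $(m\tau L)^{O(1)}$. Its other steps cost $O(m^2)+\lambda^{O(1)}$ operations. The last assertion holds because $\sqrt{\lambda\log\lambda}=o(\lambda)$.
\end{proof}

The dependence on $L$ is mild enough that we can go past the separation bounds without changing the form of the cost.

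\begin{coroll}\label{cor:exact}
Fix $n$. When they exist and are finite, $v^*$ and the coordinates of $x^*$ are roots of non-zero integer polynomials of degree and bit size at most some $\beta=(m\tau)^{O(1)}$. Each of the following takes $m^{3+o(1)}\tau^{o(1)}$ operations.
\begin{enumerate}
\item Find the status of \eqref{sdp}, and enclose each of these numbers in a rational interval that contains no other root of such a polynomial.
\item Find the sign of $q(v^*)$ or $q(x^*)$, for an integer polynomial $q$ of degree and bit size $(m\tau)^{O(1)}$. One evaluation of $q$ at a rational point is to be added to the cost.
\item Find the rank of $A(x^*)$.
\end{enumerate}
\end{coroll}
\begin{proof}
Lemma \ref{lem:qe} gives $\beta$. It also gives a lower bound $2^{-(m\tau)^{O(1)}}$ for the distance between two distinct real roots of such polynomials, and for $|q(v^*)|$ or $|q(x^*)|$ when that value is not zero. The Lipschitz constant of $q$ on the unit ball around $v^*$ or $x^*$ is at most $2^{(m\tau)^{O(1)}}$. So parts 1 and 2 follow by running \textsc{ExactSDP} with a suitable $L=(m\tau)^{O(1)}$.

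The rank of the symmetric matrix $A(x^*)$ is determined by which coefficients of its characteristic polynomial vanish. All of these coefficients can be evaluated at $\bar x$ with $O(m^3)$ operations.
\end{proof}

\section{Examples}

The first example shows why the form of the output had to change. The second shows how the algorithm treats objectives that are not generic.

\begin{example}\label{ex:degree}
For large $m$, choose distinct odd primes $p_1,\dots,p_n$ in $[m/(2n),m/n]$. Let $J_i$ be the adjacency matrix of the path with $p_i-1$ vertices, and put
\[
A(x)=\bigoplus_{i=1}^n(x_iI-J_i).
\]
This pencil has size at most $m$. For every $\ell$ with positive coefficients, the unique minimizer is given by $x_i^*=2\cos(\pi/p_i)$. These numbers generate the real subfields of cyclotomic fields with coprime conductors. Hence
\[
[\QQ(x^*):\QQ]=\prod_{i=1}^n\frac{p_i-1}2=\Omega(m^n).
\]
Every zero-dimensional rational parametrization over $\QQ$ that contains $x^*$ has at least this degree. An algorithm that lists its coefficients, as in \cite{HNS}, therefore needs $\Omega(m^n)$ steps, even for generic $\ell$. For $n\ge4$ this exceeds the bound of Corollary \ref{cor:exact}.
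\end{example}

\begin{example}
Consider the pencil
\[
A(x)=\begin{pmatrix}0&0&-x_2\\0&1-x_2&0\\-x_2&0&-x_1\end{pmatrix},
\]
which is also studied in \cite{HNS}, with $\ell=x_2$. The feasible set is the half-line $x_2=0$, $x_1\le0$. So $v^*=0$ and $x^*=0$.

For every $\eps>0$ and $s\ge0$, the point $(-s^2/\eps,-s)$ lies in $\spec(A+\eps I)$. Thus every perturbed problem is unbounded. \textsc{ExactSDP} is not misled, because it fixes $\mu$ and $R$ before the tolerance $\eps$. Here $x_\mu=0$ for all $\mu$, and inside $[-R,R]^2$ the relaxed constraint forces $|x_2|\le\sqrt{\eps(R+\eps)}$. The answer is ``attained''.

For $A(x)=\left(\begin{smallmatrix}x_1&1\\1&x_2\end{smallmatrix}\right)$ and $\ell=x_1$, the value $0$ is not attained. The coordinates of $x_\mu$ are asymptotic to $(2\mu)^{1/3}$ and $(2\mu)^{-1/3}$. So $\bar v$ is close to $0$ while $\|\bar x\|>2R_0$, and the algorithm stops at step 5.
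\end{example}

\end{document}
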